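# The Limits of Adversarial Moment Selection in Models with Discrete Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial estimation relies on a discriminator to find the moments that are informative about a structural parameter. We bound how many candidate moments any discriminator can search. The bound covers every estimator that minimizes a function of $n$ real observations and $m$ observations simulated with common shocks, provided the function has no other access to the model. In our models a scalar parameter moves agents between two types or choices, and the score is one of $K$ bounded orthogonal moments. If $m=n$ and $K/(\sqrt n\log^4n)\to\infty$, no such estimator is $\sqrt n$-consistent uniformly over the $K$ models. In a binary choice model this threshold is sharp up to logarithms, because stacking all $K$ moments is efficient below it. When the candidates are all interactions of $d$ binary covariates and $\log_2n\le d\le n/\log^8n$, the best attainable error has order $\sqrt{d/n}$. In a Roy model the threshold is $m/\sqrt n$, up to logarithms, for every polynomial simulation size $m\ge n$. In both examples, selecting the moment by comparing two simulated samples is efficient whenever $\log K=o(m)$.

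## 1. Introduction

Simulation lets us estimate structural models whose likelihood is out of reach, but it leaves the researcher to decide what to match. The simulated method of moments (SMM) of McFadden (1989) and Pakes and Pollard (1989) is only as good as its moments. With many covariates, the list of plausible moments is very long.

Kaji, Manresa, and Pouliot (2023, henceforth KMP) propose to delegate this decision. Following Goodfellow et al. (2014), they train a classifier at each parameter value to separate real from simulated observations, and they choose the value at which it does worst. They recommend neural networks because these adapt to low-dimensional structure in the likelihood ratio. Their efficiency result concerns a fixed model and assumes an orthogonality condition, which they verify for logistic discriminators. It leaves open the question that motivates the method: can a discriminator search many more moments than SMM could use, and still deliver the parametric rate?

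We show that it cannot, already in the simplest models of discrete choice. Suppose that one of $K$ orthogonal moments carries all the information about a scalar parameter. Our two examples are a binary choice model with $m=n$ and a Roy model with any polynomial $m\ge n$. In both, the following hold.

1. If $K$ is below $m/\sqrt n$ by a logarithmic factor, SMM with all $K$ moments is efficient, so no selection is needed.
2. If $K$ is above $m/\sqrt n$ by a logarithmic factor, no function of the real and simulated samples has a uniformly $\sqrt n$-consistent minimizer.
3. If the moment is first selected by comparing two *simulated* samples, efficiency is retained whenever $\log K=o(m)$.

The second statement is our main result. It allows every architecture and every loss, and it applies equally to SMM, indirect inference, and minimum Wasserstein or kernel distance estimation. For $m=n$, we prove it at any data distribution and for any bounded orthogonal scores, when the parameter is the share of a latent type. The loss of precision can be large. With $m=n$ and $d$ binary covariates, the best error for a single coefficient can be $\sqrt{d/n}$, although the likelihood ratio depends on only two linear indices.

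The obstacle is not a lack of information. Detecting a shift in one of $K$ means requires a shift of order $\sqrt{\log K/n}$ (Ingster, 1997), but the first statement shows that common shocks can beat this bound. Moreover, two simulated samples built from the same shocks reveal the informative moment, so the models are easy to tell apart. The proof must instead use the fact that the estimator reduces each simulated sample to a number before comparing it with the others. We treat the simulated sample as a Markov process indexed by the parameter. We then show that the running minimum of an arbitrary function of this process behaves as it would under a stationary chain, whose minimizer has no preferred location.

Earlier work analyzes particular criteria. Biau et al. (2020) and Shen, Chen, and Zhang (2022) prove asymptotic normality for finite-dimensional discriminators, and Liang (2021) gives upper bounds that grow with the discriminator's complexity. Briol et al. (2019) and Bernton et al. (2019) treat kernel and Wasserstein distances. Han and Phillips (2006) and Newey and Windmeijer (2009) study GMM with many moments. We know of no earlier lower bound that covers all criteria under common shocks.

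Learning moments from simulations is an established idea (Fearnhead and Prangle, 2012; Jiang, Wang, and Yang, 2026); our results show what it achieves that a criterion cannot. Our use of orthogonality is related to lower bounds for statistical queries and for learning with limited memory (Blum et al., 1994; Dagan and Shamir, 2018).

Section 2 defines the estimators and simulators. Section 3 presents the examples and the upper bounds, and Section 4 gives the lower bounds. Proofs are in the Appendix.

## 2. Minimum Discrepancy Framework

The researcher observes an i.i.d. sample $X=(X_1,\dots,X_n)$ from $P_{\theta_0}$. She draws i.i.d. shocks $\tilde X_1,\dots,\tilde X_m$ once, independently of the data. The model's simulator $T_\theta$ turns them into the sample $Y_\theta=(T_\theta(\tilde X_i))_{i\le m}$.

**Definition.** A *criterion* is a measurable real-valued function $\Delta(X,Y)$ of a real and a simulated sample. It may also depend on an independent random seed that is held fixed across $\theta$. Its minimizers and its error are
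$$
\hat\Theta=\arg\min_{\theta\in\Theta}\Delta(X,Y_\theta),\qquad \mathcal E=\sup_{\theta\in\hat\Theta}|\theta-\theta_0|.
$$

The adversarial estimator with discriminator class $\mathcal D$ uses
$$
\Delta(X,Y)=\sup_{D\in\mathcal D}\ \frac1n\sum_{i=1}^n\log D(X_i)+\frac1m\sum_{i=1}^m\log(1-D(Y_i)).\tag{1}
$$
The supremum may be replaced by the result of any training algorithm restarted from a fixed seed, which is the implementation KMP advise. As in their theory, a guarantee must cover every minimizer.

To study adaptation, we ask one criterion to serve a family of models. The criterion may be tailored to the family and to $n$ and $m$. It learns which member is being simulated only through its arguments. This describes a researcher who can run her model but does not know which features of the data respond to $\theta$.

All our simulators have two types. Let $\Theta=[-1,1]$. A shock consists of potential observations $(V^+,V^-)$ and an independent $u\sim U[-1,1]$. The agent's type and observation are
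$$
\varepsilon(\theta)=\operatorname{sgn}(\theta+u),\qquad T_\theta(u,V^+,V^-)=V^{\varepsilon(\theta)}.
$$
As $\theta$ increases, agents switch type one at a time. Hence $Y_\theta$ takes finitely many values and $\hat\Theta$ is nonempty. If there are no ties, $\hat\Theta$ is the short interval between two consecutive switches.

We write $\bar s(X)$ and $\bar s(Y)$ for sample averages of a function $s$. The letter $C$ denotes a constant that may change from line to line.

## 3. Illustration with Two Examples

### 3.1 A Binary Choice Model

**Example 1.** Let $w$ be a covariate with any distribution. Let $\psi_1(w),\dots,\psi_K(w)$ take values $\pm1$ and satisfy $\mathbb E\psi_j\psi_l=0$ for $j\ne l$. In model $j$ we observe $(w,y)$, where
$$
y=\operatorname{sgn}(\theta\psi_j(w)+e),\qquad e\sim U[-1,1]\text{ independent of }w.
$$
This is a two-type simulator with $u=e\psi_j(w)$ and $V^\pm=(w,\pm\psi_j(w))$. After a monotone change of parameter, it is also the usual frequency simulator for a logit or probit with regressor $\psi_j(w)$. The candidate moments are $s_l(w,y)=y\psi_l(w)$.

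A leading case has $w$ uniform on $\{0,1\}^d$ and uses all $K=2^d$ interactions $\cos(\pi\sum_{k\in J}w_k)$, $J\subset\{1,\dots,d\}$. The likelihood ratio is then a smooth function of two linear indices. This is the kind of structure for which KMP recommend a neural network.

### 3.2 A Roy Model

**Example 2.** An observation is a vector $x\in\{-1,1\}^K$. A model is a pair $(j,b)$ with $b=(b_l)_{l\ne j}$ and $|b_l|\le1/2$. Coordinate $j$ records the agent's sector, so $V_j^\pm=\pm1$. The other coordinates record outcomes in the chosen sector: the variables $V_l^\pm$, $l\neq j$, are independent signs with means $b_l$. The candidate moments are $s_l(x)=x_l$.

### 3.3 Comparison of Three Estimators

In both examples $s_j$ equals the agent's type. It has mean $\theta$ and is sufficient, while the means of the other moments do not depend on $\theta$. The Fisher information is $I_\theta=1/(1-\theta^2)$. We call an estimator *efficient* if
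$$
\sup_{\theta\in\hat\Theta}\big|\theta-\theta_0-\bar s_j(X)+\bar s_j(Y_{\theta_0})\big|=o_P(n^{-1/2}).
$$
This gives asymptotic normality with variance $(1/n+1/m)I_{\theta_0}^{-1}$, the benchmark in KMP.

**Proposition 1** (Upper bounds). *Let $m\ge n\to\infty$ and $K\geq 2$. Along any sequence of models from Example 1 or 2 with $|\theta_0|\le1/2$, the following hold.*

*(i) The SMM criterion $\sum_{l\le K}(\bar s_l(X)-\bar s_l(Y))^2$ is efficient if $K\log^2m=o(m/\sqrt n)$.*

*(ii) Let $\mathcal D$ consist of the logistic discriminators with an intercept and any one input $s_l$. If $\log K=o(n)$, the criterion (1) has $\mathcal E=O_P(\sqrt{\log K/n})$.*

*(iii) Let $\hat\jmath$ maximize $\bar s_l(Y_{1/2})-\bar s_l(Y_{-1/2})$ over $l$. If $\log K=o(m)$, minimizing $|\bar s_{\hat\jmath}(X)-\bar s_{\hat\jmath}(Y_\theta)|$ is efficient.*

The class in (ii) contains the oracle discriminator of every model. The estimator in (iii) needs no additional shocks. It falls outside our definition of a criterion because it compares two simulated samples directly.

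## 4. Statistical Limits

### 4.1 A Lower Bound at Any Distribution

We first fix the distribution of the data and vary the direction in which the model passes through it.

**Assumption 1** (Orthogonal scores). $P_0$ is a probability measure, and $s_1,\dots,s_K$ satisfy $|s_j|\le1$, $P_0s_j=0$, and $P_0s_js_l=0$ for $j\ne l$. In model $j$, $V^\pm$ has density $1\pm s_j$ with respect to $P_0$. Moreover, either (a) $V^+$ and $V^-$ are independent in every model, or (b) the models are those of Example 1.

Model $j$ thus has density $1+\theta s_j$. At $\theta_0=0$ every model is correctly specified, and model $j$ has score $s_j$.

**Theorem 2** (Limit on adaptation). *Let Assumption 1 hold with $\theta_0=0$, $m\ge3$, and $K\ge K^*:=\sqrt m\log^4m$. Put*
$$
r=\min\Big\{\sqrt{\frac{\log(eK/K^*)}{m}},\ \frac1{\log^4m}\Big\}.
$$
*There is a universal constant $C$ such that, for every $n$, every criterion, and every $c>0$,*
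$$
\frac1K\sum_{j=1}^K\Pr\nolimits_j(\mathcal E<c\,r)\le C\,c^{1/6}.
$$

The criterion may even be designed with knowledge of $P_0$. For fixed $B$, it can achieve $\mathcal E<B/\sqrt m$ with probability at least $1/2$ in at most $O(\sqrt m\log^4m)$ of the models.

### 4.2 Large Simulation Samples

The bound in Theorem 2 is $o(n^{-1/2})$ when $m/(n\log K)\to\infty$. It also concerns a single parameter value. The next result shows that neither a simulation sample of this size nor a typical $\theta_0$ removes the problem in general.

**Theorem 3** (Limit for polynomial simulation sizes). *In Example 2, let $3\le n\le m\le n^A$ and $K\ge K^*:=m\log^4m/\sqrt n$. Put*
$$
r=\min\Big\{\sqrt{\frac{\log(eK/K^*)}{n}},\ \frac1{\log^4m}\Big\}.
$$
*Draw $j$ uniformly, $b_l\sim U[-\frac12,\frac12]$, and $\theta_0\sim U[-\frac14,\frac14]$, all independently. Then every criterion satisfies $\Pr(\mathcal E<c\,r)\le Cc^{1/6}$ for all $c>0$, where $C$ depends only on $A$.*

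Together with Proposition 1, these theorems identify the threshold and the optimal rate above it.

**Corollary 4** (Threshold and optimal rate). *Let $n\to\infty$ in Example 1 with $m=n$, or in Example 2 with $n\le m\le n^A$. Uniformity refers to all models of the example and all $|\theta_0|\le1/2$.*

*(i) If $K\log^2m=o(m/\sqrt n)$, SMM with all $K$ moments is uniformly efficient.*

*(ii) If $K\sqrt n/(m\log^4m)\to\infty$, no sequence of criteria has $\mathcal E=O_P(n^{-1/2})$ uniformly.*

*(iii) Suppose $K\ge n^{\epsilon}m/\sqrt n$ for a fixed $\epsilon>0$ and $\log K\le n/\log^8m$. Then the best uniform rate among criteria is $\sqrt{\log K/n}$, and an adversarial estimator attains it.*

Taking $K=2^d$ in Example 1 gives the rate $\sqrt{d/n}$ for $\log_2n\le d\le n/\log^8n$. Throughout this range, the estimator in Proposition 1(iii) is efficient.

### 4.3 Why Common Shocks Are Not Enough

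The intuition is as follows. Moving $\theta$ by $n^{-1/2}$ switches about $k=m/\sqrt n$ agents. Each switch pushes one moment in a systematic direction and perturbs the others at random. A criterion that spreads its attention over $K$ moments sees a drift of order $k/\sqrt K$ against noise of order $\sqrt k$. The drift is lost once $K\gg k$. Two lemmas make this precise without any regularity of $\Delta$.

Condition on the real data and the seed, and under Assumption 1(b) also on the simulated covariates. Then $\Delta$ is a function on a product space $\mathcal Y^m$. Given a law $\nu$ on $\mathcal Y$ and $\kappa\in[1/2,1]$, the *refresh chain* $Z$ redraws each coordinate from $\nu$ at rate $\kappa$, independently across coordinates. It is reversible with stationary law $\nu^m$. For an independent exponential time $\zeta$ with rate $\alpha$, define
$$
M=\min_{0\le v\le\zeta}\Delta(Z_v),\qquad F_a(y)=\Pr(M\le a\mid Z_0=y).
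$$
Let $y^{i,x}$ be $y$ with its $i$th coordinate replaced by $x$. Set
$$
\nabla f(y)(i,x)=f(y^{i,x})-f(y),\qquad \langle\xi,z\rangle=\sum_{i=1}^m\int\xi(i,x)z(i,x)\,\nu(dx),
$$
and write $\|z\|^2=\langle z,z\rangle$. The quantity
$$
\Gamma(y,\xi)=\sup_a|\langle\xi,\nabla F_a(y)\rangle|
$$
measures how the law of the minimum responds when the jump rates are perturbed by $\xi$.

**Lemma 1** (Stability of the minimum). *Let $m\ge3$ and $\alpha\ge1$. For every $\Delta$ there is a function $H\ge0$ with $\nu^mH^2\le C\alpha\log^4m$ and the following property. If a random $\xi$ satisfies $|\xi|\le6$ pointwise and $\mathbb E\langle\xi,z\rangle^2\le\lambda\|z\|^2$ for all $z$, then*
$$
\mathbb E\,\Gamma(y,\xi)^2\le(1+\lambda)H(y)^2\qquad\text{for every }y.
$$

Next we write the simulator as a perturbed refresh chain. The pair consisting of $Y_t$ and the types $\varepsilon=(\varepsilon_i(t))_{i\le m}$ is Markov in $t$. As $t$ increases (upper sign) or decreases (lower sign), agent $i$ switches at rate
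$$
\rho_i^\pm=\frac{1\mp\varepsilon_i}{2(1\mp t)}=\frac12\mp\frac{\varepsilon_i-t}{2(1\mp t)}.
$$
Coordinate $i$ therefore jumps to $x$ with the following rate density relative to a law $\nu_t$. Jumps to the current value are immaterial.

| Setting | $\mathcal Y$ | $\nu_t$ | $\kappa$ | Rate density | $g_j(x)$ |
|---|---|---|---|---|---|
| Assumption 1(a) | sample space | $P_0$ | $1/2$ | $\rho_i^\pm(1\pm s_j(x))$ | $s_j(x)$ |
| Assumption 1(b) | $\{-1,1\}$ | uniform | $1$ | $2\rho_i^\pm$ | $0$ |
| Example 2 | $\{-1,1\}^K$ | $P_t$ | $1/2$ | $\rho_i^\pm(1\pm x_j)/(1\pm t)$ | $x_j-t$ |

For $|t|\le1/2$, each rate density equals $\kappa+\xi_t^\pm$, where $\xi_t^\pm$ has the form
$$
\xi(i,x)=\gamma\,(\varepsilon_i-t)+\delta_i\,g_j(x),\qquad|\gamma|\le2,\quad|\delta_i|\le2.\tag{2}
$$
In particular $|\xi|\le6$.

**Lemma 2** (Comparison with the refresh chain). *Fix a model in any of the three settings, with $|\theta_0|\le1/4$. Let $0<\tau\le1/4$ and $0<\eta\le1/2$, and put*
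$$
t_0=\theta_0+\eta^3\tau,\qquad\alpha_+=\frac1{\eta\tau},\qquad\alpha_-=\frac1{\eta^3\tau}.
$$
*Let $R_t^\pm=\Gamma(Y_t,\xi_t^\pm)+\sup_a|(\partial_tF_a)(Y_t)|$, where $F_a$ and $\Gamma$ are computed from $\nu_t$ and $\alpha_\pm$. Then*
$$
\Pr(\mathcal E<\eta^3\tau)\le C\Big[\eta+\mathbb E\,q(Y_{t_0})+\sum_\pm\int_0^{\tau/2}e^{-\alpha_\pm v}\,\mathbb ER^\pm_{t_0\pm v}\,dv\Big].
$$
*Here $q:\mathcal Y^m\to[0,1]$ depends only on $(\Delta,\nu_{t_0},\kappa,\eta,\tau)$ and satisfies $\nu_{t_0}^mq\le2\eta$.*

### 4.4 What If the Simulator Is Smooth?

Some restriction on the simulator is necessary. Suppose that $T_\theta$ adds $\theta$ to coordinate $j$ of a standard normal vector in $\mathbb R^K$. The other coordinates never move, so matching all $K$ means gives the same estimate as matching the $j$th, however large $K$ is. Our theorems concern simulators in which agents switch, and we make no claim about smooth ones.

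The theorems also concern uniformity over a growing family, so they do not contradict the fixed-model results of KMP. They show that no discriminator makes those results uniform over the families in Corollary 4(ii). Procedures that carry a trained discriminator from one parameter value to another are not covered, and Proposition 1(iii) shows that they can do much better. Finally, a logarithmic gap remains between parts (i) and (ii) of Corollary 4.

## Appendix

We use two standard inequalities. The first is the dyadic bound of Rademacher and Menshov. For real numbers $z_0,\dots,z_{2^B}$,
$$
\max_k(z_k-z_0)^2\le(B+1)\sum_Iz_I^2,\tag{3}
$$
where $z_I$ is the increment over the dyadic interval $I$ and the sum runs over all $B+1$ levels. It follows from Cauchy–Schwarz, since $[0,k]$ is a union of at most $B+1$ dyadic intervals.

The second is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $S$ be an $m\times K$ matrix with independent rows, each with squared norm at most $3K$ and second moment matrix at most $I$. Then its operator norm satisfies $\Pr(\|S\|^2\ge x)\le K\exp\{(2m-x)/(3K)\}$. Hence, for $K\ge2$,
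$$
(\mathbb E\|S\|^4)^{1/2}/K\le C(m/K+\log K).\tag{4}
$$

### A. Proofs of the Main Results

**Proof of Proposition 1.** The process $\bar s_j(Y_\theta)=m^{-1}\sum_i\operatorname{sgn}(\theta+u_i)$ is an affine transform of a uniform empirical distribution function. So $\sqrt m(\bar s_j(Y_\theta)-\theta)$ is uniformly $O_P(1)$ and asymptotically equicontinuous. It therefore suffices to bound $|\bar s_j(X)-\bar s_j(Y_\theta)|$ over $\hat\Theta$. We need $o_P(n^{-1/2})$ in (i) and (iii), and $O_P(\sqrt{\log K/n})$ in (ii).

(i) Condition on the $u_i$ and on the types of the real agents. Index the simulated samples by the number $k\in\{0,\dots,m\}$ of agents of type $+$. The criterion equals $(\bar s_j(X)+1-2k/m)^2+Q_k$, where $Q_k$ collects the terms $l\ne j$. Let $k^*$ minimize the first term.

Let $W^\pm$ be the vector $(s_l(V^\pm))_{l\ne j}$ minus its mean, which is the same for both signs. In both examples $W^\pm$ has covariance at most $I$. Also, $|W^+|^2$ and $|W^-|^2$ have the same mean and have variance at most $CK$.

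For $k<k'$, let $U^\pm$ be the sum of $W_i^\pm$ over the $k'-k$ agents who switch. Then $Q_k=|G-U^-/m|^2$ and $Q_{k'}=|G-U^+/m|^2$, where $G$ is independent of $(U^+,U^-)$ and $\mathbb E|G|^2\le2K/n$. Thus
$$
Q_{k'}-Q_k=\frac{|U^+|^2-|U^-|^2}{m^2}-\frac{2G^\top(U^+-U^-)}m .
$$
The variables $|U^\pm|^2$ have equal means and variances at most $CK(k'-k)^2$. The covariance of $U^+-U^-$ is at most $4(k'-k)I$. Hence $\mathbb E(Q_{k'}-Q_k)^2\le CK(k'-k)/(nm^2)$. By (3), for $2\le p\le m$,
$$
\mathbb E\max_{|k-k^*|\le2p}(Q_k-Q_{k^*})^2\le\frac{CKp\log^2m}{nm^2}.
$$
When $|k-k^*|\ge p$, the first term of the criterion exceeds its minimum by at least $2p^2/m^2$. A minimizer with $p\le|k-k^*|\le2p$ therefore exists with probability at most $CKm^2\log^2m/(np^3)$. Summing over $p=2^icm/\sqrt n$, $i\ge0$, gives $CK\sqrt n\log^2m/(c^3m)$. This tends to zero for every $c>0$, which proves (i).

(ii) Suppose a sign input has frequencies $p$ and $p'$ in the two samples. The maximized loss for this input, plus $2\log2$, is the sum of the Bernoulli Kullback–Leibler divergences of $p$ and $p'$ from $(p+p')/2$. This sum is at least $(p-p')^2$, and it is at most $C(p-p')^2$ when $p,p'\in[1/8,7/8]$. Hoeffding's inequality and a union bound give $\Delta(X,Y_{\theta_0})+2\log2=O_P(\log K/n)$. The same bound holds at every minimizer. Applying the lower estimate to the input $s_j$ proves (ii).

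(iii) The statistic $\bar s_l(Y_{1/2})-\bar s_l(Y_{-1/2})$ averages $m$ independent variables in $[-2,2]$ with mean $\mathbf 1\{l=j\}$. Hoeffding's inequality gives $\Pr(\hat\jmath\ne j)\le Ke^{-m/32}$. When $\hat\jmath=j$, every minimizer matches $\bar s_j(X)$ to within $1/m$. ∎

**Proof of Theorems 2 and 3.** Put $N=m$ and $A=1$ for Theorem 2, and $N=n$ for Theorem 3. In both cases $K^*=m\log^4m/\sqrt N>1$. Let $\ell=\log(eK/K^*)$ and $\tau=c_0r$, where $c_0\le1/4$ will be chosen to depend only on $A$. Then
$$
N\tau^2\le c_0^2\ell,\qquad\tau\le\tfrac14\log^{-4}m.
$$
Let $\bar{\mathbb E}$ denote expectation including the average over models. Fix $|h|\le\tau$ and write $t=\theta_0+h$ and $Y=Y_t$. We will show that, for $\alpha\ge1$ and any $\xi$ of the form (2),
$$
\bar{\mathbb E}\,\Gamma(Y,\xi)\le C\sqrt{\alpha/\tau}.\tag{5}
$$

*Step 1: A reference law.* We define a collection $O$ of variables that includes $X$, $Y$, and the seed, and that determines $\nu_t$. Its law given $j$ will have a density $L_j$ with respect to a reference law with expectation $\mathbb E_0$. Let $\mu_j\in\mathbb R^m$ have entries $\mu_{ij}=\mathbb E[\varepsilon_i-t\mid O,j]$.

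For Theorem 2, $O$ contains nothing else, and the reference law has $(X,Y)\sim P_0^{n+m}$. With $S_{ij}=s_j(Y_i)$, we have
$$
L_j=\prod_{i\le m}(1+tS_{ij}),\qquad\mu_{ij}=\frac{(1-t^2)S_{ij}}{1+tS_{ij}},\qquad|\mu_{ij}-S_{ij}|\le|t|.
$$

For Theorem 3, $O$ also contains the mean vector $\beta$ of $\nu_t$, so that $\beta_j=t$ and $\beta_l=b_l$ for $l\ne j$. Under the reference law, $\beta$ is uniform on $[-\frac12,\frac12]^K$ and both samples are i.i.d. from the product law with means $\beta$. Then
$$
L_j=2\cdot\mathbf 1\{|\beta_j-h|\le\tfrac14\}\prod_{i\le n}\Big(1-\frac{hX_{ij}}{1+\beta_jX_{ij}}\Big),\qquad\mu_{ij}=S_{ij}:=Y_{ij}-\beta_j.
$$

The following facts hold in both cases.

- (a) The function $H$ of Lemma 1 does not depend on $j$ given $O$, and $\mathbb E_0H(Y)^2\le C\alpha\log^4m$. Indeed, under the reference law the argument of $H$ has conditional law $\nu_t^m$.
- (b) We have $\mathbb E_0L_jL_l=1$ for $j\ne l$. This follows from orthogonality in the first case and from independence in the second.
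- (c) We have $\mathbb E_0L_j^4\le Ce^{CN\tau^2}$. Indeed, the $N$ factors in the product are conditionally independent, have mean one, and differ from one by at most $2\tau$.
- (d) The matrix $S$ satisfies (4), and $\sum_i(\mu_{ij}-S_{ij})^2\le N\tau^2$.
- (e) For $i\ne i'$, the variables $L_j\mu_{ij}\mu_{i'j}$, $j\le K$, are orthogonal under $\mathbb E_0$. In the first case they equal $(1-t^2)^2S_{ij}S_{i'j}\prod_{k\ne i,i'}(1+tS_{kj})$. In the second, the $\mu_{ij}$ are independent and centered given $(\beta,X)$.

Choose $c_0$ so that (c) gives $(\mathbb E_0L_j^4)^{1/2}\le Ce^{\ell/(16A)}$. In particular $\mathbb E_0L_j^2\le CK^{1/16}$. By (b), the average $\bar L=K^{-1}\sum_jL_j$ satisfies $\mathbb E_0\bar L^2\le C$.*Step 2: The constant $\lambda$.* Fix $O$. Draw $j$ with probabilities $\pi_j$, and then draw the types from their conditional law given $(O,j)$. Given $(O,j)$, the types are independent with variances at most one. The functions $g_j$ are orthogonal in $L^2(\nu_t)$ with norms at most one; in Example 2 they are $x_j-\beta_j$. By Cauchy–Schwarz and Bessel's inequality, the second term of (2) satisfies
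$$
\mathbb E\langle\delta g_j,z\rangle^2\le4m\sum_j\pi_j\sum_i\Big(\int g_j(x)z(i,x)\,\nu_t(dx)\Big)^2\le4m\max_j\pi_j\,\|z\|^2.
$$
So Lemma 1 applies with
$$
\lambda=C\Big(1+\Big\|\sum_j\pi_j\mu_j\mu_j^\top\Big\|+m\max_j\pi_j\Big).\tag{6}
$$

*Step 3: The case $K\le m^3$.* Take $\pi_j=1/K$. Here $N\tau^2\le\ell\le4\log m$, so (d) and (6) give $(\mathbb E_0\lambda^2)^{1/2}\le C(m/K+\log m)$. Lemma 1 and Cauchy–Schwarz yield
$$
\bar{\mathbb E}\,\Gamma(Y,\xi)\le\mathbb E_0\Big[\Big(\frac1K\sum_jL_j^2\Big)^{1/2}(1+\lambda)^{1/2}H(Y)\Big].
$$
Apply Cauchy–Schwarz twice more, and use (a) and $\tau\le\sqrt{\ell/N}$. This gives
$$
\frac\tau\alpha\big(\bar{\mathbb E}\,\Gamma(Y,\xi)\big)^2\le C\sqrt\ell\;e^{\ell/(16A)}\Big(\frac{K^*}K+\frac{\log^5m}{\sqrt N}\Big).
$$
The right side is bounded, because $K^*/K=e^{1-\ell}$, $e^{\ell/(16A)}\le N^{1/4}$, and $m\le N^A$. This proves (5).

*Step 4: The case $K>m^3$.* On $\{\bar L>0\}$, take the posterior probabilities $\pi_j=L_j/(K\bar L)$. Lemma 1 gives
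$$
\bar{\mathbb E}\,\Gamma(Y,\xi)\le\mathbb E_0[\bar L(1+\lambda)H(Y)].
$$
By (6),
$$
\bar L(1+\lambda)\le C\Big(\bar L+\|\Sigma\|+\frac mK\max_jL_j\Big),\qquad\Sigma=\frac1K\sum_jL_j\mu_j\mu_j^\top.
$$
Since $|\mu_{ij}|\le2$, the diagonal entries of $\Sigma$ are at most $4\bar L$. By (e), each off-diagonal entry has second moment at most $CK^{-15/16}$. Bound the off-diagonal part by its Frobenius norm, and bound $\max_jL_j^2$ by $\sum_jL_j^2$. We obtain
$$
\mathbb E_0[\bar L^2(1+\lambda)^2]\le C(1+m^2K^{-15/16})\le C.
$$
Thus $\bar{\mathbb E}\,\Gamma(Y,\xi)\le C\sqrt\alpha\log^2m$. This proves (5), since $\tau\le\log^{-4}m$.

*Step 5: The derivative in $t$.* In Theorem 2, $\nu_t$ is constant, so $\partial_tF_a=0$. In Theorem 3, $F_a$ solves the nonsingular finite linear system
$$
F_a=1\ \text{ on }\{\Delta\le a\},\qquad\alpha F_a=\kappa\langle1,\nabla F_a\rangle\ \text{ on }\{\Delta>a\}.\tag{7}
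$$
These equations follow by conditioning on the first jump of the refresh chain, and they hold on any state space.

The score of $\nu_t$ is $\xi^0(i,x)=(x_j-t)/(1-t^2)$, which has the form (2). Differentiating (7) and solving gives
$$
\partial_tF_a(y)=\kappa\,\mathbb E_y\int_0^\sigma e^{-\alpha v}\langle\xi^0,\nabla F_a(Z_v)\rangle\,dv,
$$
where $\sigma$ is the hitting time of $\{\Delta\le a\}$. Given the model, $\theta_0$, the data, and the seed, $Y$ has the stationary law $\nu_t^m$. Hence
$$
\bar{\mathbb E}\sup_a|(\partial_tF_a)(Y)|\le\alpha^{-1}\bar{\mathbb E}\,\Gamma(Y,\xi^0)\le C\sqrt{\alpha/\tau}.
$$

*Step 6: Conclusion.* Average Lemma 2 over the models. All times in that lemma lie within $\tau$ of $\theta_0$. By (5) and Step 5, each integral is at most $C/\sqrt{\alpha_\pm\tau}\le C\sqrt\eta$. Using the reference law at $t_0$,
$$
\bar{\mathbb E}\,q(Y_{t_0})=\mathbb E_0[\bar Lq]\le(\mathbb E_0\bar L^2)^{1/2}(\mathbb E_0q)^{1/2}\le C\sqrt\eta.
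$$
So the average probability of $\{\mathcal E<c_0\eta^3r\}$ is at most $C\sqrt\eta$. This is the claim for $c\le c_0/8$. For larger $c$ it holds after enlarging $C$. ∎

**Proof of Corollary 4.** Part (i) is Proposition 1(i). Under the condition in (ii), $\sqrt n\,r\to\infty$ in the relevant theorem. The average probability of $\{\mathcal E<B/\sqrt n\}$ then tends to zero for every fixed $B$.

In (iii), $\ell\ge(\epsilon/2)\log n$ for large $n$, while $\log K\le\ell+\log K^*=\ell+O(\log n)$. So $r$ is at least a constant multiple of $\sqrt{\log K/n}$. Proposition 1(ii) gives the matching upper bound. ∎

### B. Supporting Lemmas

Let $\Pi_v$ be the transition operator of the refresh chain. Define
$$
M_v=\min_{v\le v'\le\zeta}\Delta(Z_{v'}),\qquad p_v(y)=\Pr\nolimits_y(M<M_v),
$$
with $M_v=\infty$ if $\zeta<v$. Thus $p_v$ is the probability that the minimum is attained only before time $v$.

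Stationarity prevents the location of a minimum from concentrating (see Samorodnitsky and Shen, 2013). Reversibility turns this into a bound on the *square* of $p_v$, which is what we need.

**Lemma 3** (Location of the minimum). *For every $v>0$, $\nu^mp_v^2\le2\alpha v$.*

*Proof.* Run the stationary chain on the whole line, and cut the line into cells by an independent Poisson process of rate $\alpha$. In each cell, mark the first time at which $\Delta(Z)$ attains its minimum over that cell. The marks form a stationary point process. Its intensity is $\alpha$, since there is one mark per cell.

The cell containing zero extends for independent exponential times in the two directions. Given $Z_0$, the forward and backward paths are independent and have the same law. So $\nu^mp_v^2$ is the probability that $\{M<M_v\}$ occurs in both directions. On this event the mark of the cell lies in $[-v,v]$. The expected number of marks in that interval is $2\alpha v$. ∎

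**Lemma 4** (Smoothing a monotone family). *Let $m\ge3$, and let $0\le f_a\le p\le1$ be functions on $\mathcal Y^m$, with $f_a$ nondecreasing and right-continuous in $a$. For $\xi$ as in Lemma 1, every $y$, and every $v>0$,*
$$
\mathbb E\sup_a\langle\xi,\nabla\Pi_vf_a(y)\rangle^2\le C(1+\lambda)\log^2m\ \frac{\Pi_vp^2(y)}v .
$$

*Proof.* We first prove the reverse Poincaré inequality
$$
\|\nabla\Pi_vf(y)\|^2\le\frac2v\,\Pi_vf^2(y)\tag{8}
$$
for bounded $f$. Let $\phi=e^{-\kappa v}$. Started at $y$, the coordinates of $Z_v$ are independent with laws $\phi\delta_{y_i}+(1-\phi)\nu$. Put $f_i(x)=\mathbb E_yf(Z_v^{i,x})$. Then $\nabla\Pi_vf(y)(i,x)=\phi\,(f_i(x)-f_i(y_i))$.

Writing a variance as half the mean squared difference of two independent copies gives
$$
\operatorname{Var}f_i(Z_{v,i})\ge\phi(1-\phi)\int(f_i(x)-f_i(y_i))^2\,\nu(dx).
$$
By independence, these variances sum to at most $\operatorname{Var}f(Z_v)$. Since $\phi/(1-\phi)\le1/(\kappa v)$, (8) follows.

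Now fix $y$ and let $\Lambda=\Pi_vp^2(y)$. Extend the family $(f_a)$ by linear interpolation across its jumps, down to $0$, and up to $p$. The result is totally ordered, and $\Pi_v(fp)(y)$ takes every value in $[0,\Lambda]$ along it. Take $m\le2^B<2m$, and choose members $0=f^0\le\dots\le f^{2^B}=p$ at which these values are equally spaced.

Every $f_a$ lies between some $f^k$ and $f^{k+1}$. For this $k$,
$$
\Pi_v(f_a-f^k)^2(y)\le\Pi_v[(f^{k+1}-f^k)p](y)\le\Lambda/m.
$$
Because $\|\xi\|^2\le36m$, (8) gives $\langle\xi,\nabla\Pi_v(f_a-f^k)(y)\rangle^2\le72\Lambda/v$.

At each dyadic level, the increments $f^I$ of the sequence $(f^k)$ are nonnegative and sum to $p$. Their squares therefore sum to at most $p^2$. By (3), the assumption on $\xi$, and (8),
$$
\mathbb E\max_k\langle\xi,\nabla\Pi_vf^k(y)\rangle^2\le(B+1)\lambda\sum_I\|\nabla\Pi_vf^I(y)\|^2\le2(B+1)^2\lambda\Lambda/v.
$$
Combining the two bounds proves the lemma. ∎

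**Proof of Lemma 1.** The Markov property and the memorylessness of $\zeta$ give $e^{-\alpha v}\Pi_vF_a(y)=\Pr_y(M_v\le a)$. Hence $G_{v,a}:=F_a-e^{-\alpha v}\Pi_vF_a$ satisfies
$$
G_{v,a}(y)=\Pr\nolimits_y(M<M_v,\ M\le a)-\Pr\nolimits_y(M<M_v,\ M_v\le a).
$$
This is a difference of two families that are nondecreasing in $a$ and lie between $0$ and $p_v$.

Let $J=\lceil2\log_2m\rceil$ and $v_k=2^{k-J}/\alpha$. Telescoping gives
$$
F_a=G_{v_0,a}+\sum_{k=0}^{J-1}e^{-\alpha v_k}\Pi_{v_k}G_{v_k,a}+e^{-1}\Pi_{1/\alpha}F_a.
$$
We bound the contribution of each term to $\Gamma(y,\xi)$.

The first term contributes at most
$$
H_*(y)=6\sum_i\int\big(p_{v_0}(y^{i,x})+p_{v_0}(y)\big)\,\nu(dx).
$$
By Lemma 3, the norm of $H_*$ in $L^2(\nu^m)$ is at most $12m\sqrt{2\alpha v_0}\le C$.

By Lemma 4, the contribution of the $k$th summand has root mean square at most $\sqrt{1+\lambda}\,H_k(y)$, where
$$
H_k(y)=C\log m\,\big(\Pi_{v_k}p_{v_k}^2(y)/v_k\big)^{1/2}.
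$$
Stationarity and Lemma 3 give $\nu^mH_k^2\le C\alpha\log^2m$.

For the last term, Lemma 4 with $p=1$ gives the same bound with $H_J=C\sqrt\alpha\log m$. By Minkowski's inequality, $H=H_*+\sum_{k=0}^JH_k$ has both required properties. ∎

**Proof of Lemma 2.** Write $T=\tau/2$ and $\delta=\eta^3\tau$, so that $2\delta\le T$. Take exponential times $\zeta_\pm$ with rates $\alpha_\pm$, independent of each other and of everything else. Put
$$
M^\pm=\min_{0\le v\le\zeta_\pm\wedge T}\Delta(Y_{t_0\pm v}).
$$
If $\mathcal E<\delta$, every minimizer lies in $(t_0-2\delta,t_0)$. If also $\zeta_-\ge2\delta$, then $M^-<M^+$. Since $\Pr(\zeta_-\ge2\delta)=e^{-2}$,
$$
\Pr(\mathcal E<\delta)\le e^2\Pr(M^-<M^+).\tag{9}
$$

Let $\mathcal F$ be generated by the simulated sample and the types at $t_0$. By the Markov property, $M^+$ and $M^-$ are independent given $\mathcal F$. Write $F_a^{\pm,t}$ for $F_a$ computed from $\alpha_\pm$ and $\nu_t$.

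Fix a sign and a level $a$. Let $\sigma$ be the first $v\ge0$ with $\Delta(Y_{t_0\pm v})\le a$, using the version of the path that is right-continuous in $v$. Then
$$
\Pr(M^\pm\le a\mid\mathcal F)=\mathbb E[e^{-\alpha_\pm\sigma}\mathbf 1\{\sigma\le T\}\mid\mathcal F].
$$
Apply Dynkin's formula to $e^{-\alpha_\pm v}F_a^{\pm,t_0\pm v}(Y_{t_0\pm v})$, stopped at $\sigma\wedge T$. This is valid because the function and the jump rates are bounded. The stopped value differs from $e^{-\alpha_\pm\sigma}\mathbf 1\{\sigma\le T\}$ by at most $e^{-\alpha_\pm T}\le2\eta$. By (7), the drift before $\sigma$ is
$$
e^{-\alpha_\pm v}\big(\langle\xi_t^\pm,\nabla F_a^{\pm,t}(Y_t)\rangle\pm(\partial_tF_a^{\pm,t})(Y_t)\big),\qquad t=t_0\pm v.
$$
Its absolute value is at most $e^{-\alpha_\pm v}R_t^\pm$, whatever $a$ is. Therefore
$$
\sup_a\big|\Pr(M^\pm\le a\mid\mathcal F)-F_a^{\pm,t_0}(Y_{t_0})\big|\le2\eta+\int_0^Te^{-\alpha_\pm v}\,\mathbb E[R^\pm_{t_0\pm v}\mid\mathcal F]\,dv.\tag{10}
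$$

Let $q(y)$ be the probability that a draw from the distribution function $a\mapsto F_a^{-,t_0}(y)$ is strictly smaller than an independent draw from $a\mapsto F_a^{+,t_0}(y)$. Changing either distribution function changes this probability by at most the supremum distance between the old and new functions. So $\Pr(M^-<M^+\mid\mathcal F)$ is at most $q(Y_{t_0})$ plus the two errors in (10). Taking expectations and using (9) gives the stated inequality.

It remains to bound $\nu_{t_0}^mq$. By reversibility, it equals
$$
\Pr\Big(\min_{[-\zeta_-,0]}\Delta(Z)<\min_{[0,\zeta_+]}\Delta(Z)\Big)
$$
for the stationary refresh chain. Condition on $\zeta_-=v$ and shift time by $v$. With $\alpha=\alpha_+$, the probability becomes $\Pr(M<M_v\mid\zeta\ge v)$. This is at most $\Pr(M<M_v)$, because $M<M_v$ whenever $\zeta<v$. By Lemma 3 and Cauchy–Schwarz, it is at most $\sqrt{2\alpha_+v}$. Averaging over $\zeta_-$ gives
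$$
\nu_{t_0}^mq\le\sqrt{2\alpha_+/\alpha_-}\le2\eta.\qquad∎
$$
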